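\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Xx}{\mathcal{X}}
\DeclareMathOperator{\pk}{pk}

\begin{document}

\begin{abstract}
A closure certificate proves a property of a dynamical system with one function on pairs of states.
An interpolation-inspired closure certificate uses a chain of $k+1$ functions instead, in the hope that the depth $k$ can take the place of polynomial degree.
We determine how much degree it replaces, for stable linear systems on $\R^n$ whose initial and safe sets are Euclidean balls.
Fix $1<M<K$, and suppose that a quadratic chain of depth $k$ with unit S-procedure multipliers keeps all trajectories from the unit ball below radius $M$.
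Let $\ell=\min\{n,\log k\}$.
We prove that the degree which a single certificate with a constant multiplier needs for radius $K$ is, in the worst case, $\Theta(\ell)$ if $K<M^2$ and $\Theta(\log\ell)$ if $K>M^2$.
The upper bounds are attained by sum-of-squares certificates, and the lower bounds remain valid for chains of depth up to $\sqrt k$.
In particular, for fixed $M>1$ and $K>M^2$, every stable matrix whose powers have norm at most $M$ has a sum-of-squares Lyapunov form of degree $O(\log n)$ that certifies the bound $K$, however slow the dynamics, and this order is optimal.
The boundary case $K=M^2$ is left open.
\end{abstract}

\title[Depth versus Degree in Closure Certificates]{Depth versus Degree in Closure Certificates for Peak Bounds of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

Certificate-based verification turns a statement about all trajectories of a system into finitely many inequalities on an unknown function.
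For barrier certificates~\cite{PJ04} the function depends on one state.
For closure certificates (CCs)~\cite{MTZ24} it depends on two, and it describes a transition invariant~\cite{PR04}.
The function is usually a polynomial found by sum-of-squares (SOS) programming, so its degree largely determines the cost of the search.

Drawing on interpolation-based model checking~\cite{McM03}, Oumer, Murali and Zamani~\cite{OMZ26a} introduced interpolation-inspired closure certificates (ICCs).
An ICC of depth $k$ has one function for each of the first $k$ steps and a last function for all longer transitions.
The number of unknowns is linear in $k$, whereas it grows rapidly with the degree, and in their experiments a low-degree ICC was found where the search for a CC failed.
This leaves a quantitative question: \emph{how much degree is a chain of depth $k$ worth?}

We answer this question for a basic safety problem, that of bounding the transient peak of a stable linear system $x'=Ax$ on $\R^n$.
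Trajectories start in the unit ball and must stay below a given radius.
Quadratic ICCs prove every true statement of this form (Theorem~\ref{thm:quad}).
Fix $1<M<K$, and suppose that a quadratic ICC of depth $k$ with unit multipliers certifies radius $M$.
Let $\Delta(n,k)$ be the worst-case degree that a CC with a constant multiplier needs to certify radius $K$.
Our main result (Theorem~\ref{thm:main}) is that
\[
\Delta(n,k)=
\begin{cases}
\Theta\big(\min\{n,\log k\}\big) & \text{if } M<K<M^2,\\[2pt]
\Theta\big(\log\min\{n,\log k\}\big) & \text{if } K>M^2,
\end{cases}
\]
as $\min\{n,\log k\}\to\infty$, with constants that depend on $M$ and $K$.
Thus the value of interpolation drops exponentially at $K=M^2$.
The lower bounds also exclude a gradual trade-off.
For $K<M^2$, raising the degree to a small multiple of $\min\{n,\log k\}$ may shorten the chain by no more than a constant factor, even if no S-procedure is used.

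The threshold has a geometric meaning.
Reachable states have norm below $M$, and states that can reach radius $K$ have norm above $K/M$.
If $K>M^2$, a sphere separates these two sets, and degree is needed only to make the separation inductive.
If $K<M^2$, the two sets can be interlaced so that no polynomial of low degree separates them at all.

One part of the result can be stated without reference to ICCs.
If $A$ is stable and $\|A^t\|\le M$ for all $t\ge0$, then for every $d$ an SOS Lyapunov form of degree $2d$ bounds the peak by
\[
M^2\,\big(Cn^2(n+d\log 2M)\big)^{1/d},
\]
where $C$ is an absolute constant (Theorem~\ref{thm:dim}).
Logarithmic degree therefore removes the dependence on the dimension.
The bound does not involve the decay rate, so it also holds in continuous time.

\vspace{0.5em}\noindent\textbf{Related works.}
The results in~\cite{MTZ24} show that a linear CC may exist where no barrier certificate of a prescribed degree does.
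Another way of combining several functions is studied in~\cite{OMZ26b}.
For linear systems, the best peak bound from a quadratic Lyapunov function is the similarity constant of operator theory.
Sz.-Nagy~\cite{SzN47} bounded this constant by $M^2$ when all positive and negative powers have norm at most $M$.
Foguel~\cite{Fog64} showed that positive powers alone give no bound in infinite dimension.
Bourgain~\cite{Bou86} proved a bound logarithmic in $n$ under the stronger assumption of polynomial boundedness.
The closest result to ours is that of Li and Zhou~\cite{LZ26}: for stable matrices whose minimal polynomial has degree $m\ge2$, the ratio of the best quadratic bound to the true peak has supremum $2m-2$.
Applied to Kronecker powers, it yields certificates of degree $O(n)$, the order familiar from polynomial approximation of norms~\cite{Bar03}.
We show that this order is optimal for $K<M^2$, and we replace it with the optimal order $\log n$ for $K>M^2$.
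Kronecker powers are a standard source of polynomial Lyapunov functions~\cite{PJ08,AKCF20}, and degree lower bounds for switched systems appear in~\cite{AJ16}.

Our upper bounds rest on Paulsen's similarity theorem~\cite{Pau02} and on Peller's dyadic estimate for power-bounded operators~\cite{Pel82}, in the transference form of Haase~\cite{Haa11}.
The new ingredient is a recurrence lemma that reduces the number of time scales to a polynomial in $n$ and passes to Kronecker powers.
One of our lower bounds uses the conditional bases of Babenko~\cite{Bab48} and Helson and Szeg\H{o}~\cite{HS60}.
Conditional bases are a classical source of examples for the Kreiss matrix theorem~\cite{MS65,STW03}.

\section{Preliminaries}

\subsection{Notation}
We write $|x|$ for the Euclidean norm, $\|A\|$ for the induced matrix norm, and $\preceq$ for the positive semidefinite order.
The $d$-th Kronecker power of $A$ is $A^{\otimes d}$.
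Logarithms are natural unless a base is shown.
A \emph{matrix polynomial} is a finite sum $F(z)=\sum_{t\ge0}F_tz^t$ whose coefficients are complex square matrices of a common, arbitrary size.
We set
\[
\|F\|_\infty=\max_{|z|=1}\|F(z)\|,\qquad F(B)=\sum_t F_t\otimes B^t .
\]
Note that $\|F_t\|\le\|F\|_\infty$.
In a product with $F(B)$, the symbol $B^s$ stands for $I\otimes B^s$.

\subsection{Discrete-time Linear Systems}
We consider the system $x'=Ax$ with state set $\R^n$, where the real matrix $A$ is \emph{stable}: its spectral radius is less than one.
For a \emph{radius} $K>1$, the initial and unsafe sets are
\[
\Xx_0=\{x:|x|\le1\},\qquad \Xx_u=\{y:|y|\ge K\}.
\]
The \emph{peak} of $A$ is $\pk(A)=\max_{t\ge0}\|A^t\|$.
The system is safe for radius $K$ exactly when $\pk(A)<K$.

\subsection{Certificates for Safety}
We specialize the definition in~\cite{OMZ26a} to this setting.

\begin{definition}[ICC and CC]\label{def:icc}
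Polynomials $\Tt_0,\dots,\Tt_k$ on $\R^n\times\R^n$ form an \emph{ICC of depth $k$ for radius $K$} if, for some $\eta>0$ and all $x,y\in\R^n$, $x_0\in\Xx_0$ and $x_u\in\Xx_u$,
\begin{align}
&\Tt_0(x,Ax)\ge0,\label{eq:i1}\\
&\Tt_i(Ax,y)\ge0\implies\Tt_{i+1}(x,y)\ge0\qquad(0\le i<k),\label{eq:i2}\\
&\Tt_k(Ax,y)\ge0\implies\Tt_k(x,y)\ge0,\label{eq:i3}\\
&\Tt_i(x_0,x_u)\le-\eta\qquad(0\le i\le k).\label{eq:i4}
\end{align}
Its \emph{degree} is the largest total degree of the $\Tt_i$.
A \emph{CC} is an ICC of depth $0$.
\end{definition}

The programs in~\cite{OMZ26a} replace the implications with linear inequalities.

\begin{definition}[Constant multipliers]
An ICC has \emph{constant multipliers} if there are $\gamma_0,\dots,\gamma_k>0$ such that, for all $x,y$,
\begin{equation}\label{eq:mult}
\Tt_{i+1}(x,y)-\gamma_i\Tt_i(Ax,y)\ge0\quad(i<k),\qquad
\Tt_k(x,y)-\gamma_k\Tt_k(Ax,y)\ge0 .
\end{equation}
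It has \emph{unit multipliers} if all $\gamma_i=1$.
It is an \emph{SOS certificate} if the left-hand sides of \eqref{eq:i1} and \eqref{eq:mult} are SOS and each $-\eta-\Tt_i$ has the form $s_0+s_1(1-|x|^2)+s_2(|y|^2-K^2)$ with $s_0,s_1,s_2$ SOS.
\end{definition}

Both experiments in~\cite{OMZ26a} use $\gamma_i=1$.
We shall use two properties of the last function of any ICC of depth $k$ for radius $K$:
\begin{align}
\Tt_k(x,A^tx)&\ge0 &&\text{for all $x$ and all } t>k,\label{eq:pos}\\
\Tt_k(A^sx_0,x_u)&<0 &&\text{for all } x_0\in\Xx_0,\ x_u\in\Xx_u,\ s\ge0.\label{eq:neg}
\end{align}
The first follows from \eqref{eq:i1}--\eqref{eq:i3} by induction.
The second follows from \eqref{eq:i4} and the contrapositive of \eqref{eq:i3}.

\subsection{Similarity to a Contraction}
For a stable real matrix $B$, let $\kappa(B)$ be the least $\kappa\ge1$ for which some real symmetric $P$ satisfies
\begin{equation}\label{eq:kappa}
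I\preceq P\preceq\kappa^2I,\qquad B^TPB\preceq P .
\end{equation}
It is finite, as $P=\sum_{t\ge0}(B^t)^TB^t$ shows.

\begin{theorem}[Paulsen {\cite[Chapter 9]{Pau02}}]\label{thm:paulsen}
For every stable real matrix $B$, the number $\kappa(B)$ is the supremum of $\|F(B)\|$ over all matrix polynomials $F$ with $\|F\|_\infty\le1$.
\end{theorem}

The theorem is usually stated for the least value of $\|L\|\,\|L^{-1}\|$ over complex $L$ with $\|LBL^{-1}\|\le1$.
Since $B$ is real, a multiple of the real part of $L^*L$ gives the matrix $P$.

\section{Quadratic Interpolation-Inspired Closure Certificates}

We first describe the systems that have a quadratic ICC of a given depth.

\begin{theorem}[Quadratic ICCs]\label{thm:quad}
Let $A$ be stable and $M>1$.
An ICC of depth $k$ and degree at most two for radius $M$ with unit multipliers exists if and only if $\pk(A)<M$ and some symmetric $P$ satisfies
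\begin{equation}\label{eq:lmi}
A^TPA\preceq P,\qquad (A^{k+1})^TA^{k+1}\preceq P\prec M^2I .
\end{equation}
The ICC can then be chosen to be an SOS certificate.
If $\pk(A)<M$, such a $P$ exists for all large $k$.
\end{theorem}

\begin{proof}
Given $P$, put $Q_i=(A^{i+1})^TA^{i+1}$ for $i<k$, put $Q_k=P$, and let $\Tt_i(x,y)=x^TQ_ix-|y|^2$.
The left-hand sides of \eqref{eq:i1} and \eqref{eq:mult} are positive semidefinite quadratic forms.
Choose $\eta>0$ with $Q_i\preceq(M^2-\eta)I$ for all $i$.
Then
\[
-\eta-\Tt_i=\big((M^2-\eta)|x|^2-x^TQ_ix\big)+(M^2-\eta)(1-|x|^2)+(|y|^2-M^2),
\]
which gives \eqref{eq:i4} in SOS form.

Conversely, suppose that the ICC exists.
We have $\Tt_i(x,A^{i+1}x)\ge0$ for all $i$, so \eqref{eq:i4} and \eqref{eq:pos} give $\pk(A)<M$.
Write $\Tt_k(x,y)=x^TQx+x^Tl(y)+g(y)$ with $Q$ symmetric.
By \eqref{eq:mult},
\[
x^T(Q-A^TQA)x+x^T(I-A)^Tl(y)\ge0\qquad\text{for all }x,y .
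\]
The term linear in $x$ must vanish, and $I-A$ is invertible, so $l=0$.
Hence $A^TQA\preceq Q$, and stability gives $Q\succeq0$.
By \eqref{eq:i4}, $g(y)\le-\|Q\|-\eta$ whenever $|y|\ge M$.
Together with \eqref{eq:pos}, this shows that $x^TQx\le\|Q\|+\eta/2$ implies $|A^{k+1}x|<M$.
By homogeneity, $P=M^2Q/(\|Q\|+\eta/2)$ satisfies \eqref{eq:lmi}.

For the last claim take $P=\sum_{t>k}(A^t)^TA^t$, which tends to zero as $k\to\infty$.
\end{proof}

\begin{definition}[Degree of a single certificate]\label{def:delta}
Fix $1<M<K$.
Let $\mathcal A(n,k)$ be the set of stable $n\times n$ matrices that have an ICC of depth $k$ and degree at most two for radius $M$ with unit multipliers.
Let $\Delta(n,k)$ be the least $D$ such that every $A\in\mathcal A(n,k)$ has a CC of degree at most $D$ for radius $K$ with a constant multiplier.
\end{definition}

\section{Computation of a Single Closure Certificate}

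This section proves the upper bounds.
All certificates come from the linear matrix inequality \eqref{eq:kappa} for a Kronecker power of $A$.

\begin{lemma}[CCs from Kronecker powers]\label{lem:sos}
If $A$ is stable and $\kappa(A^{\otimes d})<K^d$, then there is a CC of degree $2d$ for radius $K$ which is an SOS certificate with unit multiplier.
\end{lemma}

\begin{proof}
Let $B=A^{\otimes d}$ and $\kappa=\kappa(B)$, and take $P$ as in \eqref{eq:kappa}.
Define
\[
V(x)=(x^{\otimes d})^TPx^{\otimes d},\qquad \Tt(x,y)=V(x)-|y|^{2d}.
\]
The polynomials $\Tt(x,Ax)$ and $\Tt(x,y)-\Tt(Ax,y)$ have the Gram matrices $P-B^TB$ and $P-B^TPB$.
Both are positive semidefinite, since $P\succeq B^TPB\succeq B^TB$.
With $\eta=K^{2d}-\kappa^2>0$,
\[
-\eta-\Tt=\big(\kappa^2|x|^{2d}-V(x)\big)+\kappa^2(1-|x|^{2d})+(|y|^{2d}-K^{2d}).
\]
The first term is SOS.
The other two are SOS multiples of $1-|x|^2$ and $|y|^2-K^2$.
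\end{proof}

The form $V$ is a Lyapunov function with $|x|^{2d}\le V(x)\le\kappa^2|x|^{2d}$, so it bounds the peak by $\kappa(A^{\otimes d})^{1/d}$.
It remains to estimate this quantity.

\subsection{Windows of Time}
We cut a matrix polynomial into pieces whose exponents lie in windows.
For an integer $q\ge1$, the de la Vall\'ee Poussin mean $\Pi_qF$ multiplies $F_t$ by $1$ for $t\le q$, by $2-t/q$ for $q\le t\le2q$, and by $0$ for $t\ge2q$.
It is twice one Fej\'er mean minus another, so $\|\Pi_qF\|_\infty\le3\|F\|_\infty$.

Part (a) of the next lemma is the matrix-valued form of Peller's estimate~\cite{Pel82,Haa11}.
Part (b) shows that a window of any length costs about as much as a dyadic one, provided that the powers of $B$ nearly return after it.

\begin{lemma}[Cost of a window]\label{lem:window}
Let $B$ be stable with $\pk(B)\le\mu$, let $\|F\|_\infty\le1$, and let $q\ge1$.
\begin{enumerate}
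\item[(a)] We have $\|(\Pi_1F)(B)\|\le2\mu$ and $\|(\Pi_{2q}F-\Pi_qF)(B)\|\le12\mu^2$.
\item[(b)] If $q<q'\le p$ and $\|B^{q+p}-B^q\|\le\beta$, then
\[
\|(\Pi_{q'}F-\Pi_qF)(B)\|\le12\mu^2+6\beta\kappa(B).
\]
\item[(c)] If $B^TPB\preceq P$ and $(B^q)^TB^q\preceq P\preceq\mu^2I$, then $\|B^qG(B)\|\le\mu\|G\|_\infty$ for every matrix polynomial $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that, for $p\ge1$,
\begin{equation}\label{eq:transfer}
\|B^pG(B)\|\le2\mu^2\|G\|_\infty\qquad\text{whenever }\deg G\le3p .
\end{equation}
Fix a unit vector $x$.
Put $\xi_s=B^sx$ for $0\le s<4p$, and $\xi_s=0$ for all other integers $s$.
For $0\le s<p$ we have $G(B)B^sx=\sum_t(G_t\otimes I)\xi_{s+t}$.
Parseval's identity gives
\[
\sum_{s=0}^{p-1}|G(B)B^sx|^2\le\|G\|_\infty^2\sum_s|\xi_s|^2\le4p\mu^2\|G\|_\infty^2 .
\]
So $|G(B)B^sx|\le2\mu\|G\|_\infty$ for some $s<p$.
Multiplying by $B^{p-s}$ proves \eqref{eq:transfer}.

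For $q<q'$, let $H=\Pi_{q'}F-\Pi_qF$.
Its exponents lie strictly between $q$ and $2q'$, so $H=z^qG$ with $\|G\|_\infty=\|H\|_\infty\le6$.

(a) The first bound holds because $\Pi_1F=F_0+F_1z$.
If $q'=2q$, then $\deg G<3q$, and \eqref{eq:transfer} with $p=q$ gives the second.

(b) Write $H(B)=B^pH(B)+(B^q-B^{q+p})G(B)$.
Apply \eqref{eq:transfer} to the first term and Theorem~\ref{thm:paulsen} to $G(B)$.

(c) The matrix $B$ induces a stable contraction on the quotient by $\ker P$, equipped with the norm $|x|_P=(x^*Px)^{1/2}$.
Theorem~\ref{thm:paulsen} for this contraction gives $|G(B)x|_{I\otimes P}\le\|G\|_\infty|x|_{I\otimes P}$.
Hence $|B^qG(B)x|\le|G(B)x|_{I\otimes P}\le\mu\|G\|_\infty|x|$.
\end{proof}

\subsection{Bounds in Terms of the Depth}

\begin{theorem}[Collapsing a quadratic ICC]\label{thm:depth}
For every $A\in\mathcal A(n,k)$ and every $d\ge1$,
\begin{align}
\kappa(A^{\otimes d})&\le(2k+3)\,M^d,\label{eq:k1}\\
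\kappa(A^{\otimes d})&\le\big(12\lceil\log_2(k+1)\rceil+6\big)\,M^{2d}.\label{eq:k2}
\end{align}
\end{theorem}

\begin{proof}
Let $B=A^{\otimes d}$ and $\mu=M^d$, and take $P$ from Theorem~\ref{thm:quad}.
Kronecker powers preserve the order on positive semidefinite matrices.
So Lemma~\ref{lem:window}(c) applies to $B$ and $P^{\otimes d}$ for every $q\ge k+1$.

Let $\|F\|_\infty\le1$.
Write $F=\sum_{t\le k}F_tz^t+z^{k+1}G$, where $\|G\|_\infty\le k+2$.
Then $\|F(B)\|\le(k+1)\mu+(k+2)\mu$.

Alternatively, let $J=\lceil\log_2(k+1)\rceil$ and write
\[
F=\Pi_1F+\sum_{j=0}^{J-1}(\Pi_{2^{j+1}}F-\Pi_{2^j}F)+z^{2^J}G,\qquad\|G\|_\infty\le4 .
\]
Parts (a) and (c) of Lemma~\ref{lem:window} give $\|F(B)\|\le2\mu+12J\mu^2+4\mu$.
Both claims now follow from Theorem~\ref{thm:paulsen}.
\end{proof}

\subsection{Bounds in Terms of the Dimension}
A matrix of fixed size can decay arbitrarily slowly, so the number of dyadic windows is not bounded in terms of $n$.
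However, there are at most $n$ decay rates, and away from the corresponding time scales the powers of $A$ are nearly recurrent.

\begin{lemma}[Recurrence between time scales]\label{lem:rec}
Let $A$ be a stable $n\times n$ matrix with $\pk(A)\le M$, and let $0<\theta<1$.
There are integers $1=q_0<q_1<\dots<q_J$ with
\[
J\le C_0\,n^2\big(n+\log(M/\theta)\big),\qquad\|A^{q_J}\|\le\theta,
\]
where $C_0$ is an absolute constant, such that $q_{i+1}=2q_i$ for all but at most $n$ indices $i<J$.
For each exceptional index $i$ there is an integer $p\ge q_{i+1}$ with $\|A^{q_i+p}-A^{q_i}\|\le\theta$.
\end{lemma}

\begin{proof}
Define the \emph{half-life} $\tau$ of an eigenvalue $\lambda$ by $|\lambda|^\tau=1/2$, with $\tau=0$ if $\lambda=0$.
Set
\[
\Lambda=3^nM,\qquad a=2n\log_2(3\cdot6^nM^2/\theta),\qquad N=\big\lceil(1+6M\Lambda/\theta)^n\big\rceil .
\]

\emph{Step 1: decay.}
Let $q\ge n$, and let $E$ be an invariant subspace on which all half-lives are at most $q/a$.
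We claim that
\begin{equation}\label{eq:decay}
\|A^q|_E\|\le\theta/(3\Lambda).
\end{equation}
Let $s=\lfloor q/n\rfloor\ge q/(2n)$.
The eigenvalues of $A^s|_E$ have modulus at most $\varepsilon=2^{-a/(2n)}$.
Multiply the Cayley--Hamilton identity for $A^s|_E$ by $A^{q-s\dim E}$.
This expresses $A^q|_E$ as a combination of powers of $A|_E$ whose coefficients have absolute sum at most $(1+\varepsilon)^n-1\le2^n\varepsilon$.
Since $2^n\varepsilon M=\theta/(3\Lambda)$, the claim follows.

\emph{Step 2: return.}
Let $n\le q<q'$, and suppose that no half-life lies in $(q/a,Nq')$.
We claim that $\|A^{q+p}-A^q\|\le\theta$ for some $p\ge q'$.

The $N+1$ matrices $A^{q+jq'}$, $0\le j\le N$, lie in a ball of radius $M$ in the real span of the powers of $A$.
This span has dimension at most $n$.
By comparing volumes, such a ball contains at most $(1+2M/\delta)^n$ points at mutual distances greater than $\delta$.
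Hence there are integers $0\le s\le Nq'$ and $p\ge q'$ with
\begin{equation}\label{eq:pigeon}
\|A^{q+s+p}-A^{q+s}\|\le\theta/(3\Lambda).
\end{equation}

It remains to cancel $A^s$.
Call an eigenvalue \emph{slow} if its half-life is at least $Nq'$, and let $E$ be the spectral subspace of the remaining eigenvalues.
Define polynomials $\chi$ and $\psi$ by
\[
\chi(z)=\prod_{\lambda\text{ slow}}(1-z/\lambda^s)=1-z\psi(z),
\]
where eigenvalues are repeated according to algebraic multiplicity.
The coefficients of $\chi$ are real, and their absolute sum is at most $3^n$ because $|\lambda^s|\ge1/2$.
Thus $\|\psi(A^s)\|\le\Lambda$, and $\|A^u\chi(A^s)\|\le\Lambda$ for all $u\ge0$.
The polynomial $\chi(z^s)$ is divisible by $\prod_{\lambda\text{ slow}}(z-\lambda)$, so the range of $A^u\chi(A^s)$ lies in $E$.
By \eqref{eq:decay}, $\|A^{q+u}\chi(A^s)\|\le\theta/3$ for all $u\ge0$.
Finally, $I=\chi(A^s)+A^s\psi(A^s)$ gives
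\[
A^{q+p}-A^q=A^{q+p}\chi(A^s)-A^q\chi(A^s)+(A^{q+s+p}-A^{q+s})\psi(A^s).
\]
In view of \eqref{eq:pigeon}, each of the three terms has norm at most $\theta/3$.

\emph{Step 3: counting.}
Call $q\in\{1,2,4,\dots\}$ \emph{busy} if $q<n$ or if some half-life lies in $(q/a,2Nq)$.
Each eigenvalue makes a set of at most $\log_2(2Na)+1$ consecutive powers of two busy.
So there are $O(n^2(n+\log(M/\theta)))$ busy numbers.
The other powers of two form maximal runs of consecutive powers.
One run is infinite.
Each finite run is followed by the first busy number of some eigenvalue, so there are at most $n$ finite runs.

Let $q_0<\dots<q_J$ list the busy numbers and the first element of every run.
If $q_i$ is busy, then $q_{i+1}=2q_i$.
If $q_i$ starts a finite run, the intervals $(q/a,2Nq)$ of its elements cover $(q_i/a,Nq_{i+1})$, and Step~2 applies.
The number $q_J$ starts the infinite run, so all half-lives are at most $q_J/a$, and Step~1 applies with $E=\R^n$.
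\end{proof}

We apply the lemma to $A$ rather than to $A^{\otimes d}$.
The number of windows then stays polynomial in $n$ and $d$, although $A^{\otimes d}$ has size $n^d$.

\begin{theorem}[Bounds independent of the decay rate]\label{thm:dim}
There is an absolute constant $C$ such that every stable $n\times n$ matrix $A$ with $\pk(A)\le M$ satisfies, for all $d\ge1$,
\begin{align}
\kappa(A^{\otimes d})&\le5\binom{n+d-1}{d}^{2}M^d,\label{eq:n1}\\
\kappa(A^{\otimes d})&\le C\,n^2(n+d\log2M)\,M^{2d}.\label{eq:n2}
\end{align}
\end{theorem}

\begin{proof}
Let $B=A^{\otimes d}$, $\mu=M^d$ and $\|F\|_\infty\le1$.

For \eqref{eq:n2}, apply Lemma~\ref{lem:rec} with $\theta=1/(20ndM^d)$, and put $\beta=1/(20n)$.
Matrices of norm at most $M$ satisfy $\|X^{\otimes d}-Y^{\otimes d}\|\le dM^{d-1}\|X-Y\|$.
Hence $\|B^{q_J}\|\le\beta$, and $\|B^{q_i+p}-B^{q_i}\|\le\beta$ at each exceptional index.
Write
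\[
F=\Pi_1F+\sum_{i=0}^{J-1}(\Pi_{q_{i+1}}F-\Pi_{q_i}F)+z^{q_J}G,\qquad\|G\|_\infty\le4 .
\]
By Theorem~\ref{thm:paulsen}, the last term contributes at most $4\beta\kappa(B)$.
With parts (a) and (b) of Lemma~\ref{lem:window}, we obtain
\[
\|F(B)\|\le2\mu+12J\mu^2+(6n+4)\beta\kappa(B)\le(2+12J)\mu^2+\tfrac12\kappa(B).
\]
Take the supremum over $F$.
Since $\kappa(B)$ is finite, $\kappa(B)\le(4+24J)\mu^2$.
This proves \eqref{eq:n2}, because $n+\log(M/\theta)=O(n+d\log2M)$.

Inequality \eqref{eq:n1} also follows from the sharper result of~\cite{LZ26}.
We give a short proof, using Blaschke products and Hardy's inequality as in~\cite{Nik06}.
Let $m$ be the dimension of the span of the powers of $B$, which is the degree of its minimal polynomial.
The matrices $B^t=(A^t)^{\otimes d}$ lie in the $d$-th symmetric power of a space of dimension at most $n$, so $m\le\binom{n+d-1}{d}$.
Choose powers $B^{t_1},\dots,B^{t_m}$ that span a parallelepiped of maximal volume; this is possible because $B^t\to0$.
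By Cramer's rule, $B^t=\sum_ic_i(t)B^{t_i}$ with $|c_i(t)|\le1$.

Let $f=\sum f_tz^t$ be a scalar polynomial with $\|f\|_\infty<1$.
The Schur algorithm gives a Blaschke product $g=\sum g_tz^t$ of degree $m$ that agrees with $f$, with multiplicity, at the roots of the minimal polynomial.
Then $g(B)=f(B)$, and Hardy's inequality gives
\[
\Big|\sum_tc_i(t)f_t\Big|=\Big|\sum_tc_i(t)g_t\Big|\le|g_0|+\pi\|g'\|_{H^1}\le1+\pi m .
\]
Taking $f(z)=v^*F(z)u$ with $|u|,|v|<1$ shows that $\|\sum_tc_i(t)F_t\|\le1+\pi m$.
Therefore $\|F(B)\|\le m(1+\pi m)\mu\le5m^2\mu$.
\end{proof}

\begin{corollary}[Continuous time]
Let $A$ be a real $n\times n$ Hurwitz matrix with $\|e^{tA}\|\le M$ for all $t\ge0$, and let $\kappa$ be the right-hand side of \eqref{eq:n2}.
Then some SOS form $V$ of degree $2d$ is nonincreasing along the solutions of $\dot x=Ax$ and satisfies $|x|^{2d}\le V(x)\le\kappa^2|x|^{2d}$.
\end{corollary}

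\begin{proof}
Apply Theorem~\ref{thm:dim} to $\exp(2^{-j}A)$, and let $P$ be a limit point, as $j\to\infty$, of the resulting matrices in \eqref{eq:kappa}.
Then \eqref{eq:kappa} holds for $P$ and $B=(e^{tA})^{\otimes d}$ at all dyadic rationals $t\ge0$, and so at all $t\ge0$.
Take $V(x)=(x^{\otimes d})^TPx^{\otimes d}$.
\end{proof}

\section{Worst-Case Systems}

We now construct two families of systems that match the upper bounds.
Throughout this section $1<M<K$ are fixed and $\ell=\min\{n,\log k\}$.
Constants may depend on $M$ and $K$, but not on $n$ or $k$.

It suffices to construct matrices of size at most $n$.
Indeed, adding a zero block to $A$ and $P$ preserves the conditions of Theorem~\ref{thm:quad}, and every ICC for the larger system restricts to one for the smaller system.

\subsection{Rotations}
The first family has a reachable orbit and an orbit leading to the unsafe set that no polynomial of low degree can separate.
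No assumption on multipliers is needed.

\begin{theorem}[Lower bound for $K<M^2$]\label{thm:low1}
Let $M<K<M^2$.
There is $c>0$ such that, whenever $\ell$ is large enough, some $A\in\mathcal A(n,k)$ has the following property: every ICC for radius $K$ of depth at most $ck$ has degree greater than $c\ell$.
\end{theorem}

\begin{proof}
Fix $m$ with $\sqrt K<m<M$, and $\varepsilon>0$ with $m+m(m-1)\varepsilon<M$.
Fix an integer $h\ge1$ with $e(4h+1)e^{-\varepsilon^2h}<1/20$, and put $J=\lceil\log m/\log(m^2/K)\rceil$.
Let
\[
D=\lfloor c_1\ell\rfloor,\qquad r=2hD,\qquad\Gamma=(e(4h+1))^D,
\]
and choose a prime $N$ with $2\Gamma<N\le5\Gamma$.
If the constant $c_1>0$ is small enough and $\ell$ is large, then $D\ge1$, $2r\le n$ and $2DNJ\le k$.
Let $L$ be the largest multiple of $N$ with $LJ\le k$.
Then $L\ge2DN$ and $L\ge k/(2J)$.

\emph{The frequencies.}
There are $\nu_1,\dots,\nu_r\in\Z/N\Z$ such that
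\begin{align}
&\textstyle\sum_jv_j\nu_j\ne0\quad\text{for all $v\in\Z^r$ with }0<\sum_j|v_j|\le D,\label{eq:nores}\\
&\textstyle\big|\frac1r\sum_j(-1)^j\cos(2\pi\nu_jt/N)\big|\le\varepsilon\quad\text{for all }t\in\Z.\label{eq:flat}
\end{align}
To see this, choose the $\nu_j$ independently and uniformly.
There are at most $\binom{2r+D}{D}\le\Gamma$ vectors $v$ in \eqref{eq:nores}.
Each fails with probability $1/N$, since $N>D$ is prime.
So \eqref{eq:nores} fails with probability less than $1/2$.
The sum in \eqref{eq:flat} vanishes for $t\equiv0\pmod N$, because $r$ is even.
For each other residue its terms are independent with mean zero, and Hoeffding's inequality bounds the probability of failure by $2e^{-\varepsilon^2hD}$.
So \eqref{eq:flat} fails with probability at most $10\Gamma e^{-\varepsilon^2hD}<1/2$.

\emph{The system.}
Identify $\R^{2r}$ with $\C^r$, and let $U$ multiply the $j$-th coordinate by $e^{2\pi i\nu_j/N}$.
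Consider the orthogonal unit vectors
\[
a=r^{-1/2}\big((-1)^j\big)_{j\le r},\qquad b=r^{-1/2}(1,\dots,1).
\]
By \eqref{eq:flat}, the real inner product satisfies $|\langle a,U^tb\rangle|\le\varepsilon$ for all $t$.
For a unit vector $v$, let $S_v=I+(m-1)vv^T$ be the real-linear map that stretches $v$ by $m$.
Define
\[
W=S_aS_b^{-1}=S_b^{-1}S_a,\qquad\rho=(K/m^2)^{1/L}<1,\qquad A=\rho\,WUW^{-1}.
\]
The matrix $A$ is stable and invertible.
Let $v=U^tb$.
Since $S_a^{-1}$ and $S_b^{-1}$ are contractions,
\begin{align*}
\|A^t\|\le\|S_aU^tS_b\|=\|S_aS_v\|
&=\big\|I+(m-1)(aa^T+vv^T)+(m-1)^2\langle a,v\rangle av^T\big\|\\
&\le m+m(m-1)\varepsilon<M .
\end{align*}
Here we used $\|aa^T+vv^T\|=1+|\langle a,v\rangle|$.

Let $P=W^{-2}$.
Then $A^TPA=\rho^2P$ and $\|P\|=m^2$.
Also $|A^{k+1}x|\le m\rho^{k+1}|W^{-1}x|$, and $\rho^{k+1}\le(K/m^2)^J\le1/m$.
So \eqref{eq:lmi} holds, and $A\in\mathcal A(2r,k)$.

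\emph{The obstruction.}
Suppose that $\Tt$ is the last function of an ICC for radius $K$ of degree at most $D$ and depth $k'\le L/2$.
Put $y=Ka\in\Xx_u$ and $\bar x=A^Lb=(K/m^2)b$.
Since $b\in\Xx_0$, properties \eqref{eq:pos} and \eqref{eq:neg} give
\begin{equation}\label{eq:gap}
u(t):=\Tt(A^{-t}y,y)-\Tt(A^{-t}\bar x,y)>0\qquad\text{for }k'<t\le L .
\end{equation}

Expand $\Tt(Wz,y)$ in the monomials $z^\alpha\bar z^\beta$ of degree at most $D$.
The two points in \eqref{eq:gap} correspond to
\[
z=(K/m)\rho^{-t}U^{-t}a\qquad\text{and}\qquad z=(K/m)\rho^{-t}U^{-t}b .
\]
Their coordinates have equal moduli, so the monomials with $\alpha=\beta$ cancel in $u(t)$.
By \eqref{eq:nores}, every other monomial contributes a constant multiple of $(\rho^{-j}\omega)^t$, where $1\le j\le D$ and $\omega\ne1$ is an $N$-th root of unity.
All these numbers $\rho^{-j}\omega$ are roots of
\[
\sum_tw_t\zeta^t=\zeta^{k'+1}\prod_{j=1}^D\ \sum_{s=0}^{N-1}(\rho^j\zeta)^s .
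\]
Hence $\sum_tw_tu(t)=0$.
But the $w_t$ are nonnegative, not all zero, and supported in $k'<t\le k'+DN\le L$.
This contradicts \eqref{eq:gap}.
The theorem follows with $c=\min\{c_1,1/(4J)\}$.
\end{proof}

The same system has no polynomial barrier certificate of degree at most $D$ for radius $K$.
Such a function is positive at $A^{-t}y$ and nonpositive at $A^{-t}\bar x$ for $0\le t\le L$, so it would satisfy \eqref{eq:gap} in place of $\Tt(\cdot,y)$.

\subsection{Separated Time Scales}
In the second family, the coordinates in a non-orthogonal basis decay one after another.
A certificate must then be almost stationary at the start of each step of a long staircase, and it can climb the staircase only if its second derivatives are large.
This parallels the estimates for bases in uniformly smooth spaces in~\cite{GG71}.

\begin{theorem}[Lower bound for every $K$]\label{thm:low2}
Let $1<M<K$.
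There is $c>0$ such that, whenever $\ell$ is large enough, some $A\in\mathcal A(n,k)$ has the following property: every ICC for radius $K$ with constant multipliers and depth at most $\sqrt k$ has degree at least $c\log\ell$.
\end{theorem}

\begin{proof}
Fix $0<\alpha<1$ so small that $m=1/\cos\varphi<M$, where $\varphi=\pi\alpha/2$.
Put
\[
r=\lfloor\ell^{1/3}\rfloor,\qquad R=r^3,\qquad H=\lfloor\sqrt k\rfloor+1 .
\]
For large $\ell$ we have $r+1\le n$ and $HR^{2r+2}\le k$.

\emph{The basis.}
We follow~\cite{Bab48,HS60}.
The function $h(\theta)=(1-e^{i\theta})^{-\alpha}$ belongs to the Hardy space $H^1$ and satisfies $|\arg h|\le\varphi$.
Let $E$ be the real span of $e_j=e^{ij\theta}$, $1\le j\le r$, with the $L^2$ norm of the probability measure proportional to $|h|\,d\theta$ on $[-\pi,\pi]$.
This is a Euclidean space in which the $e_j$ are unit vectors.
Let $P_j$ be the projection on $E$ that keeps the first $j$ coordinates, so that $P_0=0$ and $P_r=I$.

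If $P_jf=0$ and $P_jg=g$, then $\int f\bar gh\,d\theta=0$.
Moreover, $\big||h|-h\cos\varphi\big|\le|h|\sin\varphi$.
It follows that $|\langle f,g\rangle|\le\sin\varphi\,|f|\,|g|$ in $E$, and so $|f+g|\ge\cos\varphi\,|g|$.
Thus $\|P_j\|\le m$ for all $j$.
For $|\theta|\le1/r$ we have $|\sum_je^{ij\theta}|\ge r/2$ and $|h(\theta)|\ge r^\alpha$.
Therefore
\begin{equation}\label{eq:long}
|e_1+\dots+e_r|^2\ge c_\alpha r^{1+\alpha}
\end{equation}
for some $c_\alpha>0$.

\emph{The system.}
Add a unit vector $e_0$ orthogonal to $E$, and define
\[
Ae_j=\lambda_je_j,\qquad\lambda_j=\exp(-R^{2j-2r-1}/H)\qquad(0\le j\le r).
\]
On $E$, each power of $A$ is a convex combination of the projections:
\[
A^t=(1-\lambda_1^t)P_0+\sum_{j=1}^{r-1}(\lambda_j^t-\lambda_{j+1}^t)P_j+\lambda_r^tP_r .
\]
So $\pk(A)\le m$.
At the time $t_j=HR^{2r-2j+2}$, $1\le j\le r$, we have $\lambda_j^{t_j}=e^{-R}$ and $\lambda_{j-1}^{t_j}=e^{-1/R}$, and the weight of $P_{j-1}$ is at least $1-2/R$.
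At time $H$, the weight of $P_r$ is $e^{-1/R}$.
Hence, on $E$,
\begin{equation}\label{eq:approx}
\|A^{t_j}-P_{j-1}\|\le4m/R,\qquad\|A^H-I\|\le2m/R .
\end{equation}

For $x=\sum_{j=0}^r\xi_je_j$, define $P$ by $x^TPx=\sum_j\xi_j^2/(4(r+1))$.
Clearly $A^TPA\preceq P$.
Since $|\xi_j|\le2m|x|$, we have $P\preceq m^2I$.
Since $\lambda_0^{k+1}\le e^{-R}$, we also have
\[
|A^{k+1}x|^2\le(r+1)e^{-2R}\sum_j\xi_j^2\le x^TPx
\]
for large $r$.
So \eqref{eq:lmi} holds, and $A\in\mathcal A(r+1,k)$.

\emph{The multiplier.}
Let $\Tt$ be the last function of an ICC as in the statement, let $\gamma$ be its multiplier, and let $D$ be the degree of the ICC.
We may assume that $D\le r$.
Consider the univariate polynomial $g(s)=\Tt(se_0,Ke_0)$.
It satisfies $g(0)<0$, and \eqref{eq:pos} gives $g(K\lambda_0^{-t})\ge0$ for all large $t$.
So $g$ is nonconstant and has a positive leading coefficient.
Evaluating $g(s)\ge\gamma g(\lambda_0s)$ at $s=0$ and as $s\to\infty$ gives $1\le\gamma\le\lambda_0^{-D}$.
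Consequently,
\begin{equation}\label{eq:gamma}
1\le\gamma^{t_j}\le e^{D/R}\le1+2/r^2\qquad(1\le j\le r).
\end{equation}

\emph{The staircase.}
Let $u_j=\sigma(e_1+\dots+e_j)$ for $0\le j\le r$, where $\sigma>0$ is chosen so that $|u_r|=2K$.
Then $|u_j|\le2Km$.
By \eqref{eq:long}, $r\sigma^2=O(r^{-\alpha})$, and in particular $\sigma\le1$ for large $r$.
By \eqref{eq:approx}, the point $y=A^Hu_r$ lies in $\Xx_u$.

Let $p$ be the restriction of $\Tt(\cdot,y)$ to $E$.
It is negative on the unit ball of $E$, and we scale it so that its minimum there is $-1$.
Since $H$ exceeds the depth, \eqref{eq:pos} gives $p(u_r)\ge0$.

Put $b=2Km+1$ and $\Lambda=D^4(2mb+2)^D$.
Chebyshev's growth inequality on lines through the origin gives $|p(x)|\le(2mb+2)^D$ for $|x|\le mb+1$.
Apply Markov's inequality on segments of length two.
It shows that $p$, and its first and second derivatives in every unit direction, are bounded by $\Lambda$ in absolute value for $|x|\le mb$.

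Iterating \eqref{eq:mult} gives $p(x)\ge\gamma^{t_j}p(A^{t_j}x)$.
With \eqref{eq:approx} and \eqref{eq:gamma}, this yields
\begin{equation}\label{eq:mono}
p(x)\ge p(P_{j-1}x)-\delta\qquad(x\in E,\ |x|\le b,\ 1\le j\le r),
\end{equation}
where $\delta=\Lambda(2/r^2+4mb/R)$.
Taking $j=1$ at a minimizer in the unit ball gives $p(0)\le-1+\delta$.
Taking $x=u_{j-1}-\sigma e_j$ gives
\[
p(u_{j-1}-\sigma e_j)\ge p(u_{j-1})-\delta .
\]
On the other hand, the bound on second derivatives gives
\[
p(u_j)+p(u_{j-1}-\sigma e_j)-2p(u_{j-1})\le\Lambda\sigma^2 .
\]
So $p(u_j)-p(u_{j-1})\le\Lambda\sigma^2+\delta$.
Summing over $j$, we obtain
\[
0\le p(u_r)\le-1+(r+1)\delta+\Lambda r\sigma^2=-1+O(\Lambda r^{-\alpha}).
\]
Hence $\Lambda=\Omega(r^\alpha)$.
Since $\log\Lambda=O(D)$, we conclude that $D=\Omega(\log r)=\Omega(\log\ell)$.
\end{proof}

\section{The Trade-off Between Depth and Degree}

We can now determine the order of the quantity in Definition~\ref{def:delta}.

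\begin{theorem}[Depth versus degree]\label{thm:main}
Fix $1<M<K$, and let $\ell=\min\{n,\log k\}$.
There are $c,C,\ell_0>0$, depending only on $M$ and $K$, such that for all $n$ and $k$ with $\ell\ge\ell_0$,
\begin{align*}
c\,\ell\le\Delta(n,k)&\le C\,\ell&&\text{if }K<M^2,\\
c\log\ell\le\Delta(n,k)&\le C\log\ell&&\text{if }K>M^2 .
\end{align*}
The upper bounds are attained by SOS certificates with unit multiplier.
The lower bounds remain valid if the CC in Definition~\ref{def:delta} is replaced with an ICC of depth at most $\sqrt k$ with constant multipliers.
For $K<M^2$, they remain valid for all ICCs of depth at most $ck$.
\end{theorem}

\begin{proof}
The lower bounds are Theorems~\ref{thm:low1} and~\ref{thm:low2}.
For the upper bounds, let $A\in\mathcal A(n,k)$.
By Lemma~\ref{lem:sos}, it suffices to find $d$ of the stated order with $\kappa(A^{\otimes d})<K^d$.

For any $K>M$, inequality \eqref{eq:k1} provides $d=O(\log k)$.
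Inequality \eqref{eq:n1} provides $d=sn$ for a large constant integer $s$, because
\[
5\binom{n+sn}{n}^2\le5\big(e(1+s)\big)^{2n}<(K/M)^{sn}.
\]
For $K>M^2$, inequality \eqref{eq:k2} provides $d=O(\log\log k)$, and \eqref{eq:n2} provides $d=O(\log n)$.
In each case we take the smaller of the two values.
\end{proof}

The theorem quantifies the comparison of program sizes made in~\cite{OMZ26a}.
Take $k=n$ and use templates that contain all monomials up to a given degree.
The quadratic ICC then has $O(n^3)$ coefficients.
A CC template that suffices for all of $\mathcal A(n,n)$ has $\binom{2n+\Delta}{\Delta}$ coefficients, where $\Delta=\Delta(n,n)$.
This number is $n^{\Theta(\log n)}$ if $K<M^2$ and $n^{\Theta(\log\log n)}$ if $K>M^2$.
For such templates, the worst-case saving from interpolation is thus superpolynomial, but at most quasi-polynomial.

\section{Conclusion}

For peak bounds of stable linear systems, a quadratic ICC of depth $k$ with unit multipliers is worth degree $\Theta(\min\{n,\log k\})$ when the radius is relaxed from $M$ to some $K<M^2$.
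When $K>M^2$, it is worth only the logarithm of that amount.
Two cases remain open in this setting.
At $K=M^2$, our arguments place $\Delta(n,k)$ between $c\log\ell$ and $C\ell$.
For $K>M^2$, the lower bound uses a constant multiplier, and we do not know whether the implications in Definition~\ref{def:icc} allow a smaller degree.
We make no claim about nonlinear systems, where composition with the dynamics raises the degree and the upper bounds would require other methods.

\end{document}
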